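# On Standard Quadratic Formulations of the Maximum Weight Clique Problem with One Concave Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze showed that the maximal cliques of a graph with positive node weights correspond one-to-one to the local solutions of a standard quadratic optimization problem (QP). For a graph with $n$ nodes and $N$ maximal cliques, his problem can have $n-1$ concave directions and $2^N-1$ Karush-Kuhn-Tucker (KKT) points. We obtain the same correspondence from a standard QP in $7n+7$ variables with at most one concave direction and exactly $2N-1$ KKT points, all of them regular. No standard QP with $N\ge2$ local solutions and only regular KKT points does better in either count. The entries of our matrix are exponentially large. If $k$ concave directions are allowed, they are bounded by a polynomial in $n$, $2^{n/k}$, the weights and their reciprocals. For some graphs, ill-conditioning exponential in $n/k$ is unavoidable. So is a linear number of additional variables, if there is only one concave direction and cliques are represented by their barycenters.

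**Key words:** Maximum weight clique, Negative eigenvalues, Optimality conditions, Quadratic programming

## 1. Introduction

We study standard QPs in minimization form,

$$\mathbf x'C\mathbf x\to\min!\qquad\text{subject to }\mathbf x\in\Delta, \tag{1.1}$$

where $C$ is a symmetric matrix of order $M$ and $\Delta=\{\mathbf x\in\mathbb R^M:\mathbf x\ge\mathbf o,\ \mathbf e'\mathbf x=1\}$. A prime denotes transposition, $\mathbf o$ is the zero vector, $\mathbf e$ is the vector of ones, and $a^+=\max\{a,0\}$.

A point $\mathbf x\in\Delta$ is a *KKT point* if its multiplier vector $\mathbf y=C\mathbf x-(\mathbf x'C\mathbf x)\mathbf e$ is non-negative. Then $x_iy_i=0$ for all $i$. The point is *regular* if $x_i+y_i>0$ for all $i$ (strict complementarity) and the quadratic form is non-degenerate on the direction space of the smallest face containing $\mathbf x$. We use the same terms on the positive orthant, with the gradient in place of $\mathbf y$.

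The *number of concave directions* $\nu(C)$ is the number of negative eigenvalues of the form restricted to $\mathbf e^\perp$. Conditioning is measured by the *margin*

$$\tau(C)=\inf_{\mathbf x}\ \min_i\ \max\{x_i,\ y_i/\|C\|\},$$

where $\mathbf x$ runs through the local solutions and $\|C\|$ is the spectral norm.

Theorem 7 of Bomze [3] represents the maximal cliques of a weighted graph exactly by the local solutions of a standard QP. It leaves open how much non-convexity, and how many KKT points that represent no clique, such a representation needs. We show that one concave direction and $N-1$ such points suffice for every graph with $N$ maximal cliques, at the price of linearly many additional variables and large coefficients. The result concerns the structure of the formulation; no faster clique algorithm is claimed.

Section 2 recalls Bomze's theorem and related work. Section 3 constructs a quadratic function on the positive orthant, and Section 4 determines all its KKT points. Section 5 passes to the simplex and contains the main result, Theorem 5. Section 6 gives lower bounds for the number of KKT points, the number of variables and the degree of ill-conditioning.

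## 2. Maximum weight cliques and the Comtet class

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$ with weights $w_i>0$, and put $W(S)=\sum_{i\in S}w_i$. The *weighted barycenter* $\mathbf x^S\in\mathbb R^n$ has coordinates $w_i/W(S)$ on $S$ and zero elsewhere. The *Comtet class* consists of the symmetric $n\times n$ matrices with $c_{ii}=1/(2w_i)$, with $c_{ij}=0$ for adjacent nodes, and with $c_{ij}\ge c_{ii}+c_{jj}$ for distinct non-adjacent nodes. Building on [13, 8, 2], Bomze proved the following [3, Theorem 7].

**THEOREM 1** *For $C$ in the Comtet class, the local solutions of (1.1) are exactly the points $\mathbf x^S$ with $S$ a maximal clique, and all are strict. The global ones are those for which $S$ has maximum weight.*

Two examples with unit weights show what this does not control. For the edgeless graph, the class contains $C=\mathbf{ee}'-\frac12I$. Here $N=n$ and $\nu(C)=n-1$, and the barycenters of all $2^n-1$ faces are KKT points.

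For even $n$, let $\mathcal G_n$ be the complete graph minus a perfect matching, so that $N=2^{n/2}$. Every Comtet matrix for $\mathcal G_n$ is block diagonal with $2\times2$ blocks, and each block contributes a concave direction. The substitution $\mathbf p=\mathbf x/(\mathbf x'C\mathbf x)$ decouples the KKT conditions and leaves three solutions per block. Thus there are $3^{n/2}$ KKT points.

Degeneracy is a further concern. To exclude jamming of the replicator dynamics, [3] raises the question whether the Comtet matrix with $c_{ij}=c_{ii}+c_{jj}$ on all non-edges is non-singular for rational weights. It need not be. Take $n=6$, non-edges $12,13,34,15,56$, and $\mathbf w=[2,2,1,1,1,1]'$. Then $[2,-4,1,-2,1,-2]'$ lies in the kernel.

Later versions of Theorem 1 use other regularizing terms [11] or other weightings [9, 12], always with one variable per node. Generalized KKT points of the unweighted programs are studied in [1].

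A separate line of work concerns few negative eigenvalues. Pardalos and Vavasis [14] showed that one negative eigenvalue makes global optimization over a polyhedron NP-hard. Chen and Xia [4] recently proved this for the simplex, by a reduction from Subset Sum. Finding KKT points of box-constrained QPs is CLS-complete [6], already with two negative eigenvalues [5]. These are hardness results, whereas our aim is an exact description of all local solutions and all KKT points. To our knowledge, no clique formulation with the properties in Theorem 5 has been given before.

## 3. From graphs to quadratic functions on the positive orthant

Two ingredients of the construction are borrowed. Repeated folding lets one real parameter run through exponentially many sign patterns, as in the large shadows of Klee–Minty and Goldfarb cubes [7]. A piecewise linear circuit is simulated by squared residuals and complementarity products with decreasing weights, so that the residuals transmit derivatives backwards. This is the method of Fearnley, Goldberg, Hollender and Savani [6].

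Our circuit computes a gently sloping plane with one narrow pit for each maximal clique. The lowest corner of the plane lies inside one of the pits, and every other pit has exactly one pass.

Fix $k\in\{1,\dots,n\}$ and put

$$d=\lceil n/k\rceil,\qquad Q=n2^d\max_i\max\{w_i,1/w_i\},\qquad \delta=\frac1{64k},\qquad\gamma=\frac1{k^22^{d+7}}. \tag{3.2}$$

Note that $Q\ge2$. All constants implied by $O(1)$ are absolute.

Let $\mathbf t\in\mathbb R^k_+$. A *gate* $j$ consists of two variables $a_j,b_j\ge0$ and an *input* $\ell_j$, which is an affine function of $\mathbf t$ and of the variables of earlier gates. Collect all gate variables in $\mathbf z$. Setting $a_j=\ell_j^+$ and $b_j=(-\ell_j)^+$, gate by gate, defines the *exact state* $\mathbf z^0(\mathbf t)$. A superscript $0$ indicates evaluation in this state. We use $3n+k+1$ gates.

*Node gates and end gates.* Partition $\mathcal V$ into $k$ non-empty blocks of at most $d$ nodes. If block $r$ consists of $i_1,\dots,i_m$, it receives a chain of node gates $i_1,\dots,i_m$ followed by an end gate $i_{m+1}=\hat r$, with inputs

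$$\ell_{i_1}=2^m-1+\delta-t_r,\qquad \ell_{i_{h+1}}=a_{i_h}+b_{i_h}-2^{m-h}\quad(1\le h\le m).$$

Choose a maximal clique $S_0$, for instance greedily. Write $(\xi_i,\eta_i)=(a_i,b_i)$ for $i\in S_0$, and $(\xi_i,\eta_i)=(b_i,a_i)$ for the other nodes.

*Test gates.* Let $\Xi_i$ be the sum of $\xi_j$ over the nodes $j\ne i$ not adjacent to $i$. Each node $i$ receives two test gates, with inputs

$$\Xi_i-n2^{d+1}\eta_i-\tfrac14\qquad\text{and}\qquad\tfrac14-\xi_i-\Xi_i. \tag{3.3}$$

*The last gate.* This gate is denoted by $*$ and has input $\ell_*=D-B$, where

$$D=\sum_{r=1}^k(a_{\hat r}+b_{\hat r})+\sum_{j\text{ test gate}}a_j,\qquad B=B(\mathbf t)=\frac1{32}+\gamma\sum_{r=1}^k r\,t_r.$$

In the exact state, $D-a_*=\min\{D,B\}$.

Call $\mathbf c\in\mathbb R^k$ a *center* if $c_r\in\{\delta,\delta+2,\dots,\delta+2(2^m-1)\}$ for every $r$, where $m$ is the size of block $r$. By (3.2), $\frac1{32}\le B(\mathbf c)\le\frac3{64}$. Put

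$$S(\mathbf c)=\{i\in\mathcal V:\xi_i^0(\mathbf c)>0\},\qquad U_{\mathbf c}=\{\mathbf t\ge\mathbf o:\|\mathbf t-\mathbf c\|_1\le\tfrac1{16}\}.$$

The sets $U_{\mathbf c}$ are disjoint. A center is *good* if $S(\mathbf c)$ is a maximal clique.

**PROPOSITION 2**

*(a) The sum $\sum_r|\ell^0_{\hat r}(\mathbf t)|$ is the $\|\cdot\|_1$-distance from $\mathbf t$ to the nearest center. The map $\mathbf c\mapsto S(\mathbf c)$ is a bijection from the centers to the subsets of $\mathcal V$, with $S(\delta\mathbf e)=S_0$. On $U_{\mathbf c}$, the exact input of each node gate has constant sign and modulus in $[\frac{15}{16},2^d]$.*

*(b) If $\mathbf c$ is good, all exact test inputs are at most $-\frac14$ on $U_{\mathbf c}$.*

*(c) We have $\ell_*^0(\mathbf o)=-\frac1{64}$. If $\ell_*^0(\mathbf t)\le\frac1{128}$, then $\mathbf t\in U_{\mathbf c}$ for a good center $\mathbf c$.*

*Proof.* (a) Consider a block of size $m$. For $h\le m$, let $O_h$ be the set of odd integers of modulus less than $2^{m-h+1}$, and let $O_{m+1}=\{0\}$. The map $\ell\mapsto|\ell|-2^{m-h}$ sends both the positive and the negative half of $O_h$ bijectively onto $O_{h+1}$. Moreover, the distance from $\ell$ to $O_h$ equals the distance from its image to $O_{h+1}$.

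Since the values of $c_r$ correspond to $\ell_{i_1}\in O_1$, this proves the distance formula. It also shows that every sign pattern of the node inputs occurs at exactly one center. At $\delta\mathbf e$ all signs are positive. The last assertion holds because each exact node input is a 1-Lipschitz function of $t_r$.

(b) Let $\mathbf c$ be any center, $\mathbf t\in U_{\mathbf c}$ and $S=S(\mathbf c)$. By (a), the first input in (3.3) is at least $\frac14$ if $i\in S$ has a non-neighbour in $S\setminus\{i\}$, and at most $-\frac14$ otherwise. The second equals $\frac14$ if $i\notin S$ is adjacent to all of $S$, and is at most $-\frac14$ otherwise. This proves (b). It also shows that $D^0\ge\frac14$ on $U_{\mathbf c}$ if $\mathbf c$ is not good.

(c) Since $\mathbf o\in U_{\delta\mathbf e}$, we have $D^0(\mathbf o)=k\delta=\frac1{64}$, which gives the first claim. For the second, let $\mathbf c$ be a center nearest to $\mathbf t$. Then $\|\mathbf t-\mathbf c\|_1\le D^0(\mathbf t)$, and $\gamma k\le\frac1{256}$ yields

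$$D^0(\mathbf t)\le B(\mathbf t)+\tfrac1{128}\le\tfrac3{64}+\tfrac1{256}D^0(\mathbf t)+\tfrac1{128}.$$

Hence $D^0(\mathbf t)<\frac1{16}$, so $\mathbf t\in U_{\mathbf c}$ and $\mathbf c$ is good. □

Now treat the gate variables as independent. For weights $\mu_j>0$, define

$$H(\mathbf t,\mathbf z)=\sum_j\mu_jE_j,\qquad E_j=\tfrac12(a_j-b_j-\ell_j)^2+a_jb_j.$$

On the orthant, $H\ge0$, with equality exactly when $\mathbf z=\mathbf z^0(\mathbf t)$. Let $\rho_r$ be the sum of $1/\mu_j$ over the $r$-th chain, including its end gate.

**PROPOSITION 3** *The weights $\mu_j$ and a number $\kappa$ can be chosen between $Q^{-O(1)}$ and $1$ so that $\mu_*\sum_r\rho_r<1$ and, for fixed $\mathbf t$, the quadratic part of $H$ in any direction $\dot{\mathbf z}$ is at least $\kappa\|\dot{\mathbf z}\|^2$. Consequently,*

$$H(\mathbf t,\mathbf z)\ge\kappa\|\mathbf z-\mathbf z^0(\mathbf t)\|^2\qquad\text{for all }\mathbf z\ge\mathbf o. \tag{3.4}$$

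*Proof.* The quadratic part of $E_j$ is

$$\tfrac12(\dot a_j^2+\dot b_j^2)-(\dot a_j-\dot b_j)\dot\ell_j+\tfrac12\dot\ell_j^2\ \ge\ \tfrac14(\dot a_j^2+\dot b_j^2)-\tfrac32\dot\ell_j^2.$$

In a chain, $\dot\ell_{i_1}=0$ and $\dot\ell_{i_{h+1}}^2\le2(\dot a_{i_h}^2+\dot b_{i_h}^2)$. With $\mu_{i_h}=32^{-h}$, the chains therefore contribute at least $\frac18 32^{-d-1}$ times the squared norm of their part of $\dot{\mathbf z}$.

The sum of $\dot\ell_j^2$ over the test gates is at most $Q^{O(1)}$ times that squared norm. Give these gates the weight $Q^{-K_1}$, with an absolute integer $K_1$ so large that their negative terms use up at most half of the contribution of the chains. In the same way, take $\mu_*=Q^{-K_2}$ so small that the last gate uses up at most half of the resulting lower bound, and that $\mu_*\sum_r\rho_r<1$. This gives $\kappa$.

Inequality (3.4) follows by Taylor expansion at the constrained minimizer $\mathbf z^0(\mathbf t)$. □

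Finally, add variables $\mathbf p\in\mathbb R^n_+$ and $s\ge0$, and put $\mathbf u=(\mathbf p,\mathbf t,\mathbf z,s)\in\mathbb R^{7n+3k+3}$. With $T=k2^{d+1}+2$, consider

$$F(\mathbf u)=H(\mathbf t,\mathbf z)+\tfrac12(\mathbf e'\mathbf t+s-T)^2+\varepsilon(D-a_*)+\varepsilon^2\sum_{i\in\mathcal V}\Big(\frac{p_i^2}{w_i}-2p_i+8p_i\eta_i\Big). \tag{3.5}$$

Here $\varepsilon=Q^{-K}$ for a large absolute integer $K$. We write $O^*(\varepsilon)$ for a term of norm at most $Q^{K'}\varepsilon$, where $K'$ is absolute and independent of $K$. Each of the finitely many smallness requirements below has the form $O^*(\varepsilon)<1$, so one value of $K$ meets them all.

## 4. The KKT points on the positive orthant

**PROPOSITION 4** *For fixed $\mathbf t$, the function $F$ is strictly convex in the remaining variables. On the positive orthant it has exactly $2N-1$ KKT points, all regular:*

*(a) For each maximal clique $S$ there is a strict local minimizer with value $-\varepsilon^2W(S)$, with $p_i=w_i$ on $S$ and $p_i=0$ elsewhere. At this point $\max\{u_i,\partial F/\partial u_i\}\ge\varepsilon^2$ for every coordinate.*

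*(b) For each maximal clique $S\ne S_0$ there is one further KKT point, which is not a local minimizer.*

*Proof. Step 1: elimination of all variables except $\mathbf t$.* We have $8\dot p_i\dot\eta_i\ge-\dot p_i^2/(2w_i)-32w_i\dot\eta_i^2$. Together with Proposition 3, this gives strict convexity for fixed $\mathbf t$ once $32Q\varepsilon^2<\kappa$.

Hence for each $\mathbf t\ge\mathbf o$ exactly one point $\mathbf u(\mathbf t)$ satisfies the KKT conditions in $(\mathbf p,\mathbf z,s)$. It is a KKT point of $F$ if and only if $\partial F/\partial t_r\ge0$ for all $r$, with equality where $t_r>0$. At $\mathbf u(\mathbf t)$,

$$s=(T-\mathbf e'\mathbf t)^+,\qquad p_i=w_i(1-4\eta_i)^+\le w_i.$$

Also, $\mathbf z$ minimizes $H(\mathbf t,\cdot)$ plus a linear function with gradient $\mathbf g=O^*(\varepsilon)$. By (3.4), $\kappa\|\mathbf z-\mathbf z^0\|^2\le H\le\mathbf g'(\mathbf z^0-\mathbf z)$. Therefore

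$$\mathbf z=\mathbf z^0(\mathbf t)+O^*(\varepsilon),\qquad\ell_j=\ell^0_j(\mathbf t)+O^*(\varepsilon)\quad\text{for all }j. \tag{4.6}$$

*Step 2: forces.* At $\mathbf u(\mathbf t)$, define the *force* $f_j=\mu_j(\ell_j-a_j+b_j)$. It is the derivative of $\mu_jE_j$ with respect to $\ell_j$. Let $\alpha_j,\beta_j$ be the partial derivatives of $F-\mu_jE_j$ with respect to $a_j,b_j$. Then

$$\frac{\partial F}{\partial a_j}=\alpha_j-f_j+\mu_jb_j,\qquad\frac{\partial F}{\partial b_j}=\beta_j+f_j+\mu_ja_j. \tag{4.7}$$

The KKT conditions give $a_j=(\ell_j-\alpha_j/\mu_j)^+$ and $b_j=(-\ell_j-\beta_j/\mu_j)^+$, as well as

$$\begin{aligned}f_j&=\alpha_j&&\text{if }a_j>0=b_j,&\qquad-\beta_j&\le f_j\le\alpha_j&&\text{if }a_j=b_j=0,\\ f_j&=-\beta_j&&\text{if }b_j>0=a_j,&\qquad\alpha_j&<f_j<-\beta_j&&\text{if }a_j,b_j>0.\end{aligned} \tag{4.8}$$

In particular, $|f_j|\le\max\{|\alpha_j|,|\beta_j|\}$.

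The last gate has $(\alpha_*,\beta_*)=(-\varepsilon,0)$. So the number $\pi=1+f_*/\varepsilon$ satisfies

$$\pi=\min\{1,\ \mu_*(B-D)^+/\varepsilon\}, \tag{4.9}$$

and $a_*,b_*$ are both positive exactly when $0<\pi<1$. With respect to the earlier variables, the gradient of $\mu_*E_*+\varepsilon(D-a_*)$ is $\varepsilon\pi\nabla D+\varepsilon(1-\pi)\nabla B$. Thus $(\alpha_j,\beta_j)$ equals $(\varepsilon\pi,0)$ for test gates and $(\varepsilon\pi,\varepsilon\pi)$ for end gates. If $i_1$ is the first gate of chain $r$, then

$$\frac{\partial F}{\partial t_r}=(\mathbf e'\mathbf t-T)^++\varepsilon(1-\pi)\gamma r-f_{i_1}. \tag{4.10}$$

Whenever all test forces vanish, both $\alpha_{i_h}$ and $\beta_{i_h}$ of a node gate equal $f_{i_{h+1}}$, except that the one belonging to $\eta_{i_h}$ has the additional term $8\varepsilon^2p_{i_h}$. In that case

$$|f_{i_h}|\le\max\{|\alpha_{i_h}|,|\beta_{i_h}|\}\le|f_{i_{h+1}}|+8\varepsilon^2Q. \tag{4.11}$$

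*Step 3: KKT points lie near good centers.* Suppose a KKT point has $\pi=0$. Then all test and end forces vanish, and (4.11) gives $|f_{i_1}|\le8dQ\varepsilon^2<\varepsilon\gamma$ in every chain. By (4.10), all $\partial F/\partial t_r$ are positive, so $\mathbf t=\mathbf o$. But then $\ell_*=-\frac1{64}+O^*(\varepsilon)<0$, which contradicts (4.9).

Hence every KKT point has $\pi>0$, and so $\ell_*<0$. By (4.6) and Proposition 2(c), its $\mathbf t$ lies in $U_{\mathbf c}$ for a good center $\mathbf c$.

*Step 4: the equations near a good center.* Fix a good center $\mathbf c$, put $S=S(\mathbf c)$, and consider $\mathbf u(\mathbf t)$ for arbitrary $\mathbf t\in U_{\mathbf c}$. Here $s\ge1$. By (4.6) and Proposition 2(b), each test gate has $a_j=0<b_j$, and thus $f_j=0$.

The end forces have modulus at most $\varepsilon$. By (4.11), the numbers $\alpha_i,\beta_i,f_i$ of the node gates are $O^*(\varepsilon)$. By Proposition 2(a), each node gate therefore has exactly one positive variable. It is the same one as in $\mathbf z^0(\mathbf c)$, and it exceeds $\frac12$. It follows that $p_i=w_i$ on $S$ and $p_i=0$ elsewhere.

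Strict complementarity holds for all these variables. A vanishing variable of a node or test gate has partial derivative at least $\mu_j/8$ by (4.7), and a vanishing $p_i$ has partial derivative at least $2\varepsilon^2$.

Consider chain $r$, with $m$ node gates. Put $\sigma_1=-1$ and $\sigma_{h+1}=\sigma_h\operatorname{sign}\ell^0_{i_h}(\mathbf c)$. Since $p_i\eta_i=0$, the additional term $8\varepsilon^2p_i$ never affects a positive variable. So (4.8) shows that $\varphi_r=\sigma_hf_{i_h}$ is independent of $h\in\{1,\dots,m+1\}$.

Next, let $v_h=\sigma_h(\ell_{i_h}-\ell^0_{i_h}(\mathbf c))$. Using $a_j-b_j=\ell_j-f_j/\mu_j$, we find $v_1=t_r-c_r$ and $v_{h+1}=v_h-\varphi_r/\mu_{i_h}$. As $\ell^0_{\hat r}(\mathbf c)=0$, summation gives

$$\sigma_{m+1}(a_{\hat r}-b_{\hat r})=t_r-c_r-\rho_r\varphi_r. \tag{4.12}$$

By (4.8), $a_{\hat r}b_{\hat r}=0$ and $|\varphi_r|\le\varepsilon\pi$. If the left side of (4.12) is non-zero, then $\varphi_r$ is $\varepsilon\pi$ times its sign. Writing $\theta_r=a_{\hat r}+b_{\hat r}$, we obtain

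$$\begin{aligned}\varphi_r&=\text{the point of }[-\varepsilon\pi,\varepsilon\pi]\text{ nearest to }(t_r-c_r)/\rho_r,\\ \theta_r&=(|t_r-c_r|-\varepsilon\pi\rho_r)^+,\\ \pi&=\min\Big\{1,\ \frac{\mu_*}{\varepsilon}\Big(B(\mathbf t)-\sum_r\theta_r\Big)^+\Big\}.\end{aligned} \tag{4.13}$$

For given $\mathbf t$, this system has only one solution, because the last right-hand side has Lipschitz constant at most $\mu_*\sum_r\rho_r<1$ as a function of $\pi$. So every solution of (4.13) describes $\mathbf u(\mathbf t)$. By (4.10), $\mathbf u(\mathbf t)$ is a KKT point if and only if

$$\varphi_r+\varepsilon(1-\pi)\gamma r\ge0\quad\text{for all }r,\quad\text{with equality if }t_r>0. \tag{4.14}$$

*Step 5: solution of these equations.* The case $\pi=0$ was excluded in Step 3. Note that $t_r=0$ implies $c_r=\delta$, and also $\varphi_r=-\varepsilon\pi$ because $\varepsilon\rho_r<\delta$.

If $\pi=1$, then (4.14) forces $t_r>0$ and $\varphi_r=0$ for all $r$, so $\mathbf t=\mathbf c$. Conversely, $\mathbf t=\mathbf c$ and $\pi=1$ solve (4.13) and (4.14), since $\mu_*/32>\varepsilon$.

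Now let $0<\pi<1$, and put $\omega=(1-\pi)\gamma/\pi$. The first two lines of (4.13), together with (4.14), say that

- if $\omega r<1$, then $t_r=c_r-\varepsilon\pi\rho_r\omega r$ and $\theta_r=0$;
- if $\omega r=1$, then $t_r=c_r-\varepsilon\pi\rho_r-\theta_r$ with $\theta_r\ge0$;
- if $\omega r>1$, then $t_r=0$, $c_r=\delta$ and $\theta_r=\delta-\varepsilon\pi\rho_r$.

The last line of (4.13) becomes

$$\sum_r\theta_r=B(\mathbf t)-\varepsilon\pi/\mu_*. \tag{4.15}$$

The right side exceeds $\frac1{64}=k\delta$, whereas $\theta_r<\delta$ whenever $c_r=\delta$. So some index $q$ has $c_q>\delta$ and $\theta_q>0$. By the three cases, $\omega q=1$, and $q$ is the largest index with $c_q>\delta$. In particular, there is no such solution for $\mathbf c=\delta\mathbf e$.

For any other good center, $q$ is determined by $\mathbf c$. So are $\pi=\gamma q/(1+\gamma q)$ and all $t_r$ with $r\ne q$. Let $\bar{\mathbf c}$ arise from $\mathbf c$ by setting the coordinates beyond $q$ to zero. Then (4.15) is the linear equation

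$$(1+\gamma q)\theta_q=B(\bar{\mathbf c})-(k-q)\delta+O^*(\varepsilon),$$

whose last term does not involve $\theta_q$. Since $\frac1{32}\le B(\bar{\mathbf c})\le\frac3{64}$, its unique solution satisfies

$$\theta_q>0,\qquad\|\mathbf t-\mathbf c\|_1=\theta_q+(k-q)\delta+O^*(\varepsilon)<\tfrac1{16}.$$

Moreover, $t_r>0$ for $r\le q$. Thus $\mathbf t\in U_{\mathbf c}$, and we obtain exactly one further KKT point. The total is $2N-1$.

*Step 6: regularity and type.* At $\mathbf u(\mathbf c)$, all forces and all products $a_jb_j$ vanish, so $\mathbf z=\mathbf z^0(\mathbf c)$ and $F=-\varepsilon^2W(S)$. The variables of the end gates vanish and have partial derivative $\varepsilon$. Furthermore, $t_r\ge\delta$, $b_*=B(\mathbf c)$, $a_*=0$ and $\partial F/\partial a_*=\mu_*B(\mathbf c)-\varepsilon$. With Step 4, this proves strict complementarity and the estimate in (a).

At the further point, $a_*,b_*>0$. By (4.7), the vanishing variables of end gate $\hat r$ have partial derivatives at least $\varepsilon\pi(1-r/q)$ if $r<q$, and at least $2\varepsilon\pi$ if $r\ge q$. For $r>q$ we have $\partial F/\partial t_r=\varepsilon\pi(r/q-1)>0$. So strict complementarity holds here too.

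A strictly complementary KKT point with a singular Hessian on its face lies on a segment of KKT points. As there are only finitely many KKT points, all of them are regular.

On the smallest face containing $\mathbf u(\mathbf c)$, the terms $D$, $a_*$ and $p_i\eta_i$ vanish identically, as do the $p_i$ with $i\notin S$. So (3.5) gives $F\ge-\varepsilon^2W(S)$ there. The Hessian on this face is thus positive semidefinite, and positive definite by regularity. With strict complementarity, $\mathbf u(\mathbf c)$ is a strict local minimizer.

At the further point, decrease $t_q$ at unit rate. Let $s$ and the positive variables of chain $q$ and of the test gates follow, so that $\mathbf e'\mathbf t+s$ and the forces of these gates stay constant. By (4.12), $\dot\theta_q=1$, and hence $\dot\ell_*=1+\gamma q$. Put $\dot a_*=-\dot b_*=\dot\ell_*/2$, and keep all other variables fixed. This direction moves only positive variables, and the quadratic part of $F$ along it is $\mu_*\dot a_*\dot b_*<0$. So the point is not a local minimizer. □

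## 5. A clique formulation with few concave directions

We can now strengthen Theorem 1.

**THEOREM 5** *Let $\mathcal G$ be an arbitrary graph with $n\ge1$ nodes, $N$ maximal cliques and positive weight vector $\mathbf w$. Let $1\le k\le n$ and $Q=n2^{\lceil n/k\rceil}\max_i\max\{w_i,1/w_i\}$. Then there is a symmetric matrix $C$ of order $7n+3k+4$ for which (1.1) has the following properties:*

*(a) The local solutions correspond one-to-one to the maximal cliques, and all are strict. The solution belonging to $S$ has value $-W(S)$, and its first $n$ coordinates form a positive multiple of $\mathbf x^S$.*

*(b) The global solutions are exactly those belonging to maximum weight cliques.*

*(c) $\nu(C)\le k$.*

*(d) There are exactly $2N-1$ KKT points, and all are regular.*

*(e) The entries of $C$ have modulus at most $Q^{O(1)}$, and $\tau(C)\ge Q^{-O(1)}$. For rational weights, $C$ is rational and computable in polynomial time.*

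*Proof.* The exponent $K$ is now fixed, so $\varepsilon=Q^{-O(1)}$. The definition of the gates gives $\|\mathbf z^0(\mathbf t)\|\le Q^{O(1)}(1+\mathbf e'\mathbf t)$. Together with (3.4) and (3.5), this yields

$$F(\mathbf u)\ge Q^{-O(1)}\|\mathbf u\|^2-Q^{O(1)}\qquad\text{for }\mathbf u\ge\mathbf o.$$

Since $F$ is quadratic, $F(\mathbf u)=F(\mathbf o)+\frac12\mathbf u'(\nabla F(\mathbf o)+\nabla F(\mathbf u))$. So $\mathbf u'\nabla F(\mathbf u)\le0$ implies $F(\mathbf u)\le Q^{O(1)}(1+\|\mathbf u\|)$. Hence there is a fixed integer power $R$ of $Q$ such that

$$\mathbf u\ge\mathbf o\ \text{ and }\ \mathbf u'\nabla F(\mathbf u)\le0\qquad\text{imply}\qquad\mathbf e'\mathbf u\le R/2.$$

The hypothesis holds at every KKT point of $F$ on the orthant. It also holds at every KKT point on $\{\mathbf u\ge\mathbf o:\mathbf e'\mathbf u\le R\}$, because $-\mathbf u$ is a feasible direction. The two problems therefore have the same KKT points, and the added constraint is inactive at all of them.

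Put $M=7n+3k+4$ and define $C$ by

$$\mathbf x'C\mathbf x=\varepsilon^{-2}F(Rx_1,\dots,Rx_{M-1})\qquad\text{for }\mathbf e'\mathbf x=1,$$

multiplying the linear terms by $\mathbf e'\mathbf x$ and the constant by $(\mathbf e'\mathbf x)^2$. At each KKT point,

$$x_M\ge\tfrac12,\qquad y_i=\tfrac12R\varepsilon^{-2}\,\partial F/\partial u_i\quad(i<M).$$

Proposition 4 now gives (a) and (d). Assertion (b) follows because every maximum weight clique is maximal. The form is positive definite on the subspace of $\mathbf e^\perp$ on which the $k$ coordinates belonging to $\mathbf t$ vanish, which proves (c). Finally, (e) follows from the explicit formulas and the estimate in Proposition 4(a). □

The choice $k=1$ gives the formulation in $7n+7$ variables announced in the abstract. If $k\ge n/\log_2n$ and the weights are polynomially bounded integers, then the entries and the reciprocal margin are polynomially bounded in $n$. So the count $2N-1$ itself does not require large coefficients.

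Regularity also prevents jamming, for almost every start, of the continuous replicator dynamics

$$\dot x_i=-x_i\big[(C\mathbf x)_i-\mathbf x'C\mathbf x\big]. \tag{5.16}$$

Every trajectory converges (see [3, Section 3]). The limit of an interior trajectory is a KKT point, since $y_i<0$ there would make $x_i$ grow exponentially. At a KKT point, the Jacobian has the eigenvalues $-y_i$ for $x_i=0$. Its other eigenvalues are those of $-C$ on the face, relative to the inner product $\sum_{x_i>0}v_i\tilde v_i/x_i$.

Thus all KKT points in Theorem 5 are hyperbolic, and those which are not local solutions have stable manifolds of positive codimension. For every choice of positive weights, almost every trajectory therefore converges to the point representing a maximal clique.

## 6. Limits to further improvement

A quadratic function with strict local minima at both ends of a segment is strictly concave along it. Hence two distinct strict local solutions of (1.1) satisfy

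$$(\mathbf x-\tilde{\mathbf x})'C(\mathbf x-\tilde{\mathbf x})<0, \tag{6.17}$$

so one concave direction is necessary when $N\ge2$. The next result concerns parts (d) and (e) of Theorem 5. Its first half is a standard index count. Its second half uses projection onto the concave directions, as in Vavasis [15].

**PROPOSITION 6** *Suppose that (1.1) has $N$ strict local solutions.*

*(a) If all KKT points are regular, there are at least $2N-1$ of them.*

*(b) If $\tau=\tau(C)>0$, then $N\le(1+2/\tau)^{\nu(C)}$.*

*Proof.* (a) The index theorem for replicator dynamics [10, Chapter 13] states the following: if the Jacobian of (5.16) on $\mathbf e^\perp$ is non-singular at all KKT points, then the signs of its determinants at these points sum to $(-1)^{M-1}$. By the description of the eigenvalues above, each local solution contributes $(-1)^{M-1}$. So at least $N-1$ points contribute the opposite sign.

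(b) Distinct strict local solutions have distinct supports, since otherwise the objective would be constant between them. So we may assume $x_i>0=\tilde x_i$ for some $i$. Then

$$(\mathbf x-\tilde{\mathbf x})'C(\mathbf x-\tilde{\mathbf x})=-\mathbf x'\tilde{\mathbf y}-\tilde{\mathbf x}'\mathbf y\le-x_i\tilde y_i\le-\tau^2\|C\|.$$

Let $P$ be the orthogonal projection onto the negative eigenspace of the form on $\mathbf e^\perp$. The left side is at least $-\|C\|\,\|P(\mathbf x-\tilde{\mathbf x})\|^2$. The $N$ projected solutions thus lie in a unit ball of dimension $\nu(C)$ at mutual distances at least $\tau$. Comparing volumes gives the bound. □

For the graph $\mathcal G_n$ of Section 2, every formulation with one strict local solution per maximal clique and $\nu(C)\le k$ therefore has

$$\tau(C)\le\frac{2}{2^{n/(2k)}-1}.$$

With unit weights, Theorem 5 achieves $\tau(C)\ge(n2^{n/k})^{-O(1)}$. So its exponential dependence on $n/k$ is of the right order.

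It remains to show that the additional variables are needed.

**THEOREM 7** *Give $\mathcal G_n$ unit weights, and let $C$ be symmetric of order $n+m$. Suppose that for every maximal clique $S$, problem (1.1) has a strict local solution $\mathbf x(S)$ whose first $n$ coordinates form a positive multiple of $\mathbf x^S$. Then*

$$\nu(C)\ge\frac n2-7m-8.$$

*Proof.* Denote the non-adjacent pairs by $\{i,\bar i\}$, $1\le i\le n/2$. A maximal clique contains one node of each pair. For a non-empty family $\mathcal F$ of maximal cliques, let $L(\mathcal F)$ be the linear span of the vectors $(\mathbf x(S),\mathbf x(S)'C\mathbf x(S))$ with $S\in\mathcal F$. On vectors $(\mathbf x,\zeta)$, regard $\mathbf y=C\mathbf x-\zeta\mathbf e$ as a linear function.

On each $L(\mathcal F)$ the sum $x_i+x_{\bar i}$ is independent of $i$, so $\dim L(\mathcal F)\le n/2+m+2$. A subspace of dimension $h$ contains at most $2^h$ zero-one vectors. Projecting onto the first $n$ coordinates therefore gives $|\mathcal F|\le2^{\dim L(\mathcal F)}$.

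There is a family of at least $2^{n/2-m}$ cliques whose solutions have the same support among the last $m$ coordinates. Choose a non-empty subfamily $\mathcal F$ maximizing $|\mathcal F|\,2^{-\frac34\dim L(\mathcal F)}$, and write $L=L(\mathcal F)$. Then

$$|\mathcal F|^{1/4}\ge|\mathcal F|\,2^{-\frac34\dim L}\ge2^{\,n/2-m-\frac34(n/2+m+2)},$$

so that

$$\log_2|\mathcal F|\ge n/2-7m-6. \tag{6.18}$$

Fix a pair, and split $\mathcal F$ into the family $\mathcal F_i$ of cliques containing $i$ and the family $\mathcal F_{\bar i}$ of cliques containing $\bar i$. Suppose first that both are non-empty. Their spans lie in the proper subspaces $L\cap\{x_{\bar i}=0\}$ and $L\cap\{x_i=0\}$, so they have codimensions $h,\bar h\ge1$ in $L$. The choice of $\mathcal F$ gives

$$1=\frac{|\mathcal F_i|+|\mathcal F_{\bar i}|}{|\mathcal F|}\le2^{-3h/4}+2^{-3\bar h/4}.$$

Since $2^{-3/4}+2^{-3/2}<1$, we must have $h=\bar h=1$.

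Thus $L(\mathcal F_i)=L\cap\{x_{\bar i}=0\}$. The function $y_i$ vanishes on this subspace, so on $L$ it is a multiple of $x_{\bar i}$. Evaluation at a member of $\mathcal F_{\bar i}$ shows that the factor is non-negative. The same argument applies to $y_{\bar i}$, and we obtain

$$x_iy_i+x_{\bar i}y_{\bar i}=g_i\,x_ix_{\bar i}\quad\text{on }L,\qquad g_i\ge0.$$

If instead one family is empty, say $\mathcal F_{\bar i}$, then $y_i=x_{\bar i}=0$ on $L$, and the identity holds with $g_i=0$.

For each of the last $m$ coordinates, the common support implies that $x_j$ or $y_j$ vanishes on $L$. With $I=\{i:g_i>0\}$, it follows that

$$\mathbf x'C\mathbf x=\mathbf x'\mathbf y=\sum_{i\in I}g_i\,x_ix_{\bar i}\qquad\text{on }L\cap\{\mathbf e'\mathbf x=0\}. \tag{6.19}$$

If two distinct cliques in $\mathcal F$ agreed on all pairs in $I$, then (6.19) would vanish on the difference of their solutions, contrary to (6.17). Hence the projection of $L$ onto the coordinates of these pairs contains $|\mathcal F|$ distinct zero-one vectors. Its dimension is at least $\log_2|\mathcal F|$.

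Now impose on $L$ the two equations $\mathbf e'\mathbf x=0$ and $x_1+x_{\bar1}=0$. The projection loses at most two dimensions. Moreover, $x_{\bar i}=-x_i$ for all $i$, so (6.19) becomes $-\sum_{i\in I}g_ix_i^2$. This is negative whenever the projection is non-zero. Therefore $\nu(C)\ge\log_2|\mathcal F|-2$, and (6.18) completes the proof. □

In particular, no matrix of order $n$ that satisfies the conclusion of Theorem 1 for $\mathcal G_n$ with unit weights has fewer than $n/2-8$ concave directions. A formulation as in Theorem 5 with $k=1$ needs at least $(n-18)/14$ additional variables, compared with the $6n+7$ used here. We do not know the best constant. Nor do we know whether $n$ variables and one concave direction can suffice if only the supports of the local solutions are prescribed, and not their coordinates.
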